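\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\Wi}{\mathcal W_{1,\infty}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tm}{t_{\mathrm{mix}}}

\title{Central Limit Theorems at Rate $K^{-1/2}$ for Asynchronous Averaged Q-Learning with Delayed Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves a non-asymptotic central limit theorem for Polyak--Ruppert averaged asynchronous Q-learning in which temporal differences may be computed from a slightly outdated table. Without delay, the best Wasserstein rate after $K$ iterations with polynomial stepsizes is known to be $K^{-1/4}$. We show that a delay of logarithmically many mixing times improves the rate to $\tilde O(K^{-1/2})$, with the same Gaussian limit and no recentering. The bound scales as $|\cS||\cA|\rho^{-1}K^{-1/2}$, where $\rho$ is the smallest visitation probability, and a lower bound for the algorithm matches it in all three parameters up to logarithms. We also treat singular covariances, and we sharpen the dependence on $\rho$ for the standard algorithm without delay.
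\end{abstract}

\section{Introduction}

Reinforcement learning (RL) often has to work from a single stream of experience. Q-learning \cite{watkins} is the basic model-free method for this situation. In its asynchronous form it reads one transition at a time and changes one entry of a table. Polyak--Ruppert averaging \cite{polyak} turns its iterates into an asymptotically normal estimate of the optimal Q-function. Inference based on this limit is only as accurate as the normal approximation, so the rate in the central limit theorem (CLT) matters.

Non-asymptotic CLTs for averaged stochastic approximation (SA) have been proved for stochastic gradient descent \cite{anastasiou,sheshukova}, for TD learning \cite{srikant}, and for nonlinear recursions \cite{kong}. The first one for Q-learning is due to Liu \cite{liu25}, whose paper is our starting point. It bounds the 1-Wasserstein distance after $K$ iterations by $\tilde O\big((|\cS||\cA|)^{1/2}\rho^{-2}(1-\gamma)^{-3}K^{-1/6}\big)$. Rubtsov et al.\ \cite{rubtsov} obtained the order $K^{-1/6}$ over hyper-rectangles. The Wasserstein rate was then improved to $K^{-1/4}$ by Zhang and Xie \cite{zx26} for nonlinear Markovian SA, and by Liu \cite{liu26} for Q-learning. These two papers assume a nonsingular limiting covariance and do not track the problem parameters. Both prove that $K^{-1/4}$ is sharp for polynomial stepsizes. Liu \cite{liu26} also reaches $K^{-1/2}$, but only for synchronous Q-learning with a simulator.

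The obstacle on a single trajectory is a bias proportional to the stepsize, caused by the dependence between the current iterate and the current sample \cite{huo,lauand,liu26}. Known remedies for such dependence include extrapolation between several runs \cite{huo,zx24}, discarding samples \cite{nagaraj}, and replaying buffers in reverse order \cite{agarwal}. For scalar linear SA with stepsize exponent $\beta\in(1/2,1)$, subtracting a deterministic bias term gives a Berry--Esseen rate $K^{-\beta/2}$ \cite{cai}.

In this work we remove the bias by delaying the updates on purpose. Delays are usually studied as an imperfection that SA has to tolerate \cite{tsitsiklis,adibi}. Comparing an iterate with its value one mixing time earlier is, however, a standard device in proofs \cite{bhandari,srikantying}, and we build this device into the algorithm. Every sample is still used exactly once, and the limiting covariance does not change. We prove that the Wasserstein rate becomes $\tilde O(K^{-1/2})$ when that covariance is nonsingular, and $\tilde O(K^{-1/4})$ in general. Without delay the corresponding sharp orders are $K^{-1/4}$ and, as we show, $K^{-1/6}$. Our main theorem covers both algorithms and is explicit in the size of the table, the discount factor and the quality of exploration.

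\section{Preliminaries}

Let $\langle\cS,\cA,P,r,\gamma\rangle$ be a finite Markov decision process (MDP) with discount factor $\gamma\in[0,1)$. Put $d=|\cS||\cA|$ and $H=(1-\gamma)^{-1}$. A fixed behavior policy generates state--action pairs $x_k=(s_k,a_k)$, starting from an arbitrary law. Given the past, the law of $(r_k,s_{k+1})$ depends only on $x_k$. The reward $r_k\in[0,1]$ may be random and has mean $r(x_k)$. We write $\cF_k=\sigma(x_0,r_0,\dots,r_{k-1},x_k)$ and $\E_k=\E[\,\cdot\mid\cF_k]$. The symbol $\|\cdot\|$ denotes the maximum norm and the induced matrix norm. Inequalities, absolute values and the product $\odot$ of vectors are coordinatewise.

The Bellman operator $(\cT Q)(x)=r(x)+\gamma\sum_sP(s|x)\max_aQ(s,a)$ is a $\gamma$-contraction with fixed point $Q^*\in[0,H]^d$. Let $V^*(s)=\max_aQ^*(s,a)$.

\begin{assumption}\label{asm1}
Each state $s$ has a unique optimal action $\pi^*(s)$.
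\end{assumption}

Let $g$ be the minimum of $1$ and the gaps $V^*(s)-Q^*(s,a)$, $a\ne\pi^*(s)$. Define $(P^{\pi^*}v)(x)=\sum_sP(s|x)v(s,\pi^*(s))$.

Fix integer delays with $\tau_0=0$ and $\tau_{k+1}-\tau_k\in\{0,1\}$, and write $k'=k-\tau_k$. Starting from a deterministic $Q_0\in[0,H]^d$, the algorithm is
\begin{equation}\label{update}
Q_{k+1}=Q_k+\alpha_k\Gamma_k\,e_{x_k},\qquad
\Gamma_k=r_k+\gamma\max_aQ_{k'}(s_{k+1},a)-Q_{k'}(x_k),
\end{equation}
where $e_x$ is a coordinate vector. The choice $\tau_k\equiv0$ is standard asynchronous Q-learning. In general one stores $Q_{k'}$ and a queue of $\tau_k$ pending increments, each consisting of an index and a number. The delay therefore costs $O(\tau_k)$ extra memory and $O(1)$ extra operations per step.

\begin{assumption}\label{asm2}
The chain $\{x_k\}$ is irreducible and aperiodic on $\cS\times\cA$.
\end{assumption}

Denote its kernel by $P_b$ and its stationary law by $p$. Let $D=\operatorname{diag}(p)$, $\rho=\min_xp(x)$, and $\tm=\min\{t\ge1:\max_x\|P_b^t(x,\cdot)-p\|_1\le1/2\}$.

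These assumptions are no stronger than those of \cite{liu25}. That paper requires $\|(P^\pi-P^{\pi^*})(Q-Q^*)\|=O(\|Q-Q^*\|^2)$ for some optimal policy $\pi^*$, where $\pi$ is greedy for $Q$. If a state $s$ had two optimal actions, one of them, say $a$, would have $\pi^*(a|s)<1$. For $Q=Q^*+te_{(s,a)}$ the left side would then be a positive multiple of $t$, which is impossible as $t\downarrow0$.

The noise at the fixed point, $\varepsilon_k=r_k+\gamma V^*(s_{k+1})-Q^*(x_k)$, satisfies $\E_k\varepsilon_k=0$ and $|\varepsilon_k|\le H$. Put $\sigma^2(x)=\E[\varepsilon_k^2\mid x_k=x]$ and $\sigma=\min\{1,\min_x\sigma(x)\}$. The Gaussian limit is
\[
\tilde\cN=\cN(0,A^{-1}\Sigma A^{-\top}),\qquad A=D(I-\gamma P^{\pi^*}),\qquad \Sigma=\operatorname{diag}\big(p(x)\sigma^2(x)\big).
\]
This is the limit in \cite{liu25}. The covariance defined there through a Poisson equation reduces to $\Sigma$ because the vectors $\varepsilon_ke_{x_k}$ are martingale differences.

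\section{Main Results}

We first state the CLT and specialize it to the delayed and the undelayed algorithm. We then outline its proof and give a lower bound.

\subsection{Non-Asymptotic Central Limit Theorem}

Let $\Delta_k=Q_k-Q^*$ and $\bar\Delta_K=K^{-1/2}\sum_{k=1}^K\Delta_k$. Let $\cW_1$ and $\Wi$ be the 1-Wasserstein distances for the Euclidean and the maximum norm. Since $\cW_1\le\sqrt d\,\Wi$, it suffices to bound the latter. Put
\[
T=\tau_K+\lceil4\tm\log_2K\rceil .
\]
The notation $\tilde O$ hides only a factor $CT^C$, where $C$ depends on the stepsize exponent $\beta$ alone.

\begin{theorem}\label{thm:clt}
Suppose Assumptions \ref{asm1} and \ref{asm2} hold. Let $\alpha_k=\alpha(k+b)^{-\beta}$ with $\beta\in[1/2,1)$, and assume
\begin{equation}\label{steps}
\alpha_0\le1,\qquad \rho b\alpha_0\ge4H,\qquad \tau_k\alpha_{k'}\le\frac1{5H}\quad\text{for all }k.
\end{equation}
Define
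\[
U=H^2+\frac H{\sqrt{\alpha_0}},\qquad \chi=1+\rho b\alpha_0^2,\qquad
\Omega_K=\sum_{k<K}\alpha_k\min\big\{1,\rho^{-1}2^{-\tau_k/\tm}\big\}.
\]
Let $K\ge b$ and $\rho K\alpha_K\ge16HT$.

\noindent(i) For every $\Sigma$, singular or not,
\[
\Wi(\bar\Delta_K,\tilde\cN)\le\tilde O\left(\frac{H^2\Omega_K}{\sqrt K}
+\frac{HU}{\rho\sqrt{K\alpha_K}}+HU\sqrt{\frac{\alpha_K}\rho}
+\frac{\chi HU^4}{g^3\rho\sqrt K}\right).
\]
(ii) If $\sigma>0$, then
\[
\Wi(\bar\Delta_K,\tilde\cN)\le\tilde O\left(\frac{H^2\Omega_K}{\sqrt K}
+\frac{H^4\sqrt d/\sigma+H^{3/2}U}{\rho^{3/2}K\alpha_K}
+\frac1{\rho\sqrt K}\Big(\frac{H^5\sqrt d}{\sigma^2}+\frac{\chi HU^4}{\sigma g^3}\Big)\right).
\]
\end{theorem}

The first term in each bound is the Markovian bias. Without delay it has order $K^{1/2-\beta}$, which calls for small steps. The second term in (ii) has order $K^{\beta-1}$, which calls for large steps. The two balance at $K^{-1/4}$. A delay damps the first term geometrically and leaves the other bounds unchanged, so that $\beta=1/2$ becomes available.

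\begin{corollary}\label{cor:delay}
Suppose Assumptions \ref{asm1} and \ref{asm2} hold, and fix $\bar t\ge\tm$. Let $b$ be the smallest integer $b\ge8$ with $\rho b\ge(20H\bar t\log_2b)^2$, and take
\[
\alpha_k=\big(\rho(k+b)\big)^{-1/2},\qquad \tau_k=\min\big\{k,\lceil\bar t\log_2(k+b)\rceil\big\}.
\]
Let $K\ge\max\{b,512H^2T^2/\rho\}$. If $\sigma>0$, then
\[
\cW_1(\bar\Delta_K,\tilde\cN)\le\tilde O\left(\frac1{\rho\sqrt K}\Big(\frac{H^5d}{\sigma^2}+\frac{H^9\sqrt d}{\sigma g^3}\Big)\right).
\]
For every $\Sigma$, we have $\cW_1(\bar\Delta_K,\tilde\cN)\le\tilde O\big(\sqrt d\,H^3\rho^{-3/4}K^{-1/4}+\sqrt d\,H^9g^{-3}\rho^{-1}K^{-1/2}\big)$.
\end{corollary}

Neither the stepsizes nor the delays depend on $K$, and $T=O(\bar t\log K)$. Some change to the standard procedure is necessary for this rate, by the lower bound of \cite{liu26}. For the standard procedure itself, the theorem gives the following.

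\begin{corollary}\label{cor:plain}
Suppose Assumptions \ref{asm1} and \ref{asm2} hold. Let $\tau_k\equiv0$ and $\alpha_k=(1+k/b)^{-\beta}$.

\noindent(a) Take $\beta=2/3$ and $b=4H/\rho$. Once $\rho K$ exceeds a fixed polynomial in $H,T,1/g$,
\[
\cW_1(\bar\Delta_K,\tilde\cN)\le\tilde O\big(d^{1/2}H^{8/3}\rho^{-2/3}K^{-1/6}\big).
\]
(b) If $\sigma>0$, take $\beta=3/4$ and $b=4(H^4d/\sigma^2)^{1/3}/\rho$. Once $\rho K$ exceeds a fixed polynomial in $H,T,1/g,d,1/\sigma$,
\[
\cW_1(\bar\Delta_K,\tilde\cN)\le\tilde O\big(d^{3/4}H^3\sigma^{-1/2}\rho^{-3/4}K^{-1/4}\big).
\]
\end{corollary}

Part (a) replaces the factor $H^3\rho^{-2}$ of \cite{liu25} by $H^{8/3}\rho^{-2/3}$. It also covers singular $\Sigma$, which the martingale CLT used there excludes. Part (b) makes the constants in the rate of \cite{liu26,zx26} explicit, at the price of logarithmic factors.

\subsection{Proof Sketch of Theorem \ref{thm:clt}}

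Removing the bias is not enough for part (ii). At $\beta=1/2$, two further terms in $\bar\Delta_K$ have size $K^{-1/4}$, and we must show that they change its law by only $K^{-1/2}$. The argument has five steps and is carried out in Appendix \ref{app:main}.

\paragraph{Step 1: Decomposing the Noise}
The Poisson equation technique \cite{benveniste}, applied to the visit indicators, splits the noise into four parts. These are the noise $\xi_k$ at the fixed point, a martingale difference $\eta_k$ of size $\|\Delta_{k'}\|$, a telescoping term, and a bias term $\vartheta_k$.

\paragraph{Step 2: Removing the Bias}
The term $\vartheta_k$ is the product of a centered function of $x_{k+1}$ and a vector determined by the outdated table. That vector is known $\tau_{k+1}$ steps in advance, so the conditional mean of the product decays geometrically in the delay.

\paragraph{Step 3: Expanding the Average}
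Summation by parts expresses $\sum_k\Delta_k$ through the martingale $\sum_k(\xi_k+\eta_k)$ and the boundary term $\Delta_K/\alpha_K$, up to a small remainder. Bounding $\sum_k\eta_k$ and the boundary term in norm leads to part (i).

\paragraph{Step 4: A CLT for the Full Martingale}
For part (ii) we keep $\eta_k$ in the martingale. Its conditional covariance then has a perturbation that is approximately linear in $\Delta_k$. Up to an error of order $\alpha_k$, the vector $\Delta_k$ is a centered function of the last $L\approx1/\alpha_K$ samples. In a Lindeberg expansion we therefore evaluate the Hessian of the test function $L$ steps earlier, and the linear perturbation averages to zero.

\paragraph{Step 5: Absorbing the Boundary Term}
The boundary term is, to the same accuracy, a centered function of the last $L$ samples. It is almost independent of the earlier part of the martingale. Once that part has been replaced by a Gaussian, the boundary term contributes only at second order.

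\subsection{Lower Bound}

Consider an MDP with one state, $\gamma=1/2$, and $d=2m+2\ge4$ actions. The actions are a distinguished action $0$, two groups $I_1,I_2$ of $m$ actions each, and one more action. Fix $\rho\le1/(2d)$ and $\sigma\in[0,1/4]$. Actions are drawn independently, with probability $\rho$ for each action in $\{0\}\cup I_1$, probability $2\rho$ for each action in $I_2$, and the remaining mass on the last action. The reward is $\frac34\pm\frac14$ for action $0$ and $\frac14\pm\sigma$ for the others, with fair signs. Thus $H=2$, $g=1/2$ and $\tm=1$.

\begin{theorem}\label{thm:lower}
On this MDP, run \eqref{update} with any stepsizes and delays allowed in Theorem \ref{thm:clt}. There is a constant $c$, depending only on $\beta$, such that the following holds with $\Upsilon=(\chi UT)^c$. If $K\ge b$, $\rho K\alpha_K\ge\Upsilon$ and $\sigma\le\sqrt d/\Upsilon$, then
\[
\cW_1(\bar\Delta_K,\tilde\cN)\ge\frac1\Upsilon\min\left\{\frac d{\sigma\rho^{3/2}K\alpha_K},\ \frac{\sqrt d}{\rho\sqrt{K\alpha_K}}\right\},
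\]
where the first entry is $+\infty$ if $\sigma=0$.
\end{theorem}

For the schedule of Corollary \ref{cor:delay} with $\bar t=1$, the factor $\Upsilon$ is polylogarithmic in $K$. Taking $\sigma=1/4$ shows that the distance is $d/(\rho\sqrt K)$ up to logarithms, as soon as $d$ and $\rho K$ exceed a power of $\log K$. Taking $\sigma=0$ shows that the order $\sqrt d\,\rho^{-3/4}K^{-1/4}$ for singular $\Sigma$ is also attained.

Now let $\tau_k\equiv0$, and fix the instance with $\sigma=0$ and the stepsizes. The lower bound is then $K^{(\beta-1)/2}$ up to logarithms, which is at least $K^{-1/6}$ for $\beta\ge2/3$. For $1/2<\beta\le3/4$, \cite[Theorem 3.2]{liu26} gives a two-state MDP on which the distance is at least a constant times $K^{1/2-\beta}$ for large $K$. Hence, when singular covariances are allowed, no $\beta\in(1/2,1)$ improves the exponent $1/6$ in Corollary \ref{cor:plain}(a).

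\section{Conclusion}

A logarithmic delay lets averaged asynchronous Q-learning approach its Gaussian limit at the rate $\tilde O(K^{-1/2})$ when the limit is nondegenerate, whereas the undelayed algorithm is limited to $K^{-1/4}$. For singular limits, the delay improves the sharp order from $K^{-1/6}$ to $K^{-1/4}$. For the delayed schedule considered here, the dependence on $K$, $|\cS||\cA|$ and $\rho$ is exact up to logarithms. We have not optimized the powers of the horizon, the gap, the noise level or the mixing time. Determining these powers, and choosing the delay without a bound on the mixing time, are natural next questions.

\appendix

\section{Proof of Theorem \ref{thm:clt}}\label{app:main}

We first fix notation and decompose the update. The supporting lemmas in Appendix \ref{app:support} rely only on Section \ref{app:notation}.

\subsection{Notation and Noise Decomposition}\label{app:notation}

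All time indices are at most $K$. We write $y\lesssim z$ if $y\le CT^Cz$. For a random variable $X$ and a number $z$, we write
\[
X\prec z\quad\text{if}\quad\|X\|_{L^q}\le C(qT)^Cz\ \text{ for all }q\ge2 .
\]
The constant $C$ depends only on $\beta$. In particular it does not depend on time indices, coordinates or the law of $x_0$. By the Minkowski and H\"older inequalities, such bounds can be added and multiplied, and $X\prec z$ implies $\E|X|\lesssim z$. Using moments of order at least $\log K$, one sees that the maximum of at most $K^3$ variables, each $\prec1$, is again $\prec1$.

Put $L=\lceil HT/(\rho\alpha_K)\rceil$. The hypotheses give $d\le1/\rho\le b/4\le K/4$ and $\max\{T,1/\rho\}\le L\le K/8$. The sequence $\delta_k=1/\alpha_k-1/\alpha_{k-1}$ is positive and nonincreasing, and
\begin{equation}\label{slow}
\delta_k\le\frac1{b\alpha_0}\le\frac\rho{4H},\qquad
\frac{\alpha_{k+1}}{\alpha_k}=1-\alpha_{k+1}\delta_{k+1}\ge1-\frac{\alpha_k\rho}{4H}.
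\end{equation}
Also $\alpha_j\lesssim\alpha_k$ whenever $j\ge k-T$ or $j\ge k/4$. Since $K\ge b$ and $\alpha_k^2\le\alpha_0^2b/(k+b)$,
\begin{equation}\label{sums}
\sum_{k<K}\alpha_k\lesssim K\alpha_K,\qquad K\alpha_K^2\le\sum_{k<K}\alpha_k^2\lesssim\chi/\rho .
\end{equation}
Submultiplicativity of $\|P_b^t-\one p^\top\|$ gives
\begin{equation}\label{mix}
\left|\frac{P_b^t(x,z)}{p(z)}-1\right|\le\frac4\rho\,2^{-t/\tm},\qquad\text{which is at most }K^{-3}\text{ for }t\ge T.
\end{equation}

Define random vectors in $\R^d$ by
\[
\iota_k=\frac{e_{x_k}}{p(x_k)},\qquad
h_k(z)=\sum_{t\ge0}\Big(\frac{P_b^t(x_k,z)}{p(z)}-1\Big),\qquad
\nu_k=h_{k+1}-\E_kh_{k+1}.
\]
The Poisson equation $h_k-\E_kh_{k+1}=\iota_k-\one$ gives $\iota_k=\one+\nu_k+h_k-h_{k+1}$. These vectors are controlled by the $\cF_{k+1}$-measurable vector
\[
\psi_k(z)=2+\sum_{t=0}^T\frac{P_b^t(x_k,z)+P_b^t(x_{k+1},z)}{p(z)}.
\]
Indeed, \eqref{mix} yields
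\begin{equation}\label{psi}
\one+\iota_k+|h_k|+|h_{k+1}|+|\nu_k|\lesssim\psi_k,\qquad
\langle p,\psi_k\rangle=2T+4,\qquad
\E_{k-T}\psi_k\le(4T+8)\one\quad(k\ge T).
\end{equation}
In particular $\psi_k(x)\lesssim1/p(x)$.

Let $G_k=\cT Q_{k'}-Q_{k'}$. This vector is $\cF_{k'}$-measurable, and $\E_k\Gamma_k=G_k(x_k)$. Substituting the identity for $\iota_k$ into $\iota_k\odot G_k$, we obtain
\begin{equation}\label{decomp}
\alpha_k^{-1}D^{-1}(\Delta_{k+1}-\Delta_k)=\Gamma_k\iota_k=G_k+m_k+c_k-c_{k+1}+\vartheta_k,
\end{equation}
where
\[
m_k=(\Gamma_k-\E_k\Gamma_k)\iota_k+\nu_k\odot G_k,\qquad
c_k=h_k\odot G_k,\qquad
\vartheta_k=h_{k+1}\odot(G_{k+1}-G_k).
\]
Write $m_k=\xi_k+\eta_k$ with $\xi_k=\varepsilon_k\iota_k$. Both parts are $\cF_{k+1}$-measurable and centered given $\cF_k$. The map $Q\mapsto\cT Q-Q$ is $2$-Lipschitz and vanishes at $Q^*$. Hence Lemma \ref{lem:bounded} and \eqref{psi} give
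\begin{equation}\label{sizes}
|\xi_k|\le H\iota_k,\qquad
|\eta_k|\lesssim\|\Delta_{k'}\|\psi_k,\qquad
|m_k|+|c_k|\lesssim H\psi_k,\qquad
|\vartheta_k|\lesssim H\alpha_k\psi_k .
\end{equation}

We next linearize. Put $B=I-\gamma P^{\pi^*}$, so that $A=DB$ and $\|B^{-1}\|\le H$. For any vector $v$, the quantity $\max_a(Q^*+v)(s,a)-V^*(s)-v(s,\pi^*(s))$ lies in $[0,2\|v\|]$, and it vanishes if $\|v\|<g/2$. Therefore
\begin{equation}\label{nonlin}
G_k=-B\Delta_{k'}+Z_k,\qquad
\|Z_k\|\le\min\big\{4\|\Delta_{k'}\|^2/g,\ 16\|\Delta_{k'}\|^4/g^3\big\}.
\end{equation}
For the same reason, the linear map
\[
M_kv=\gamma\big[v(s_{k+1},\pi^*(s_{k+1}))-(P^{\pi^*}v)(x_k)\big]\iota_k-\nu_k\odot Bv
\]
satisfies
\begin{equation}\label{Mk}
|M_kv|\lesssim\|v\|\psi_k,\qquad |\eta_k-M_k\Delta_{k'}|\lesssim g^{-1}\|\Delta_{k'}\|^2\psi_k .
\end{equation}
Both $M_k$ and $\xi_k$ are fixed functions of $(x_k,r_k,x_{k+1})$. Finally, let $\Lambda$ be the diagonal matrix with entries $\Lambda_x=\sigma^2(x)/p(x)$, and let $\zeta\sim\cN(0,\Lambda)$. Then $B^{-1}\zeta$ has law $\tilde\cN$.

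\subsection{Expansion of the Average}

\begin{lemma}\label{lem:expand}
Let $\Xi_n=\sum_{k=1}^n\Delta_k$. Then
\[
B\Xi_K=\sum_{k<K}m_k-\frac{D^{-1}\Delta_K}{\alpha_K}+R,\qquad
\|R\|\prec H\Omega_K+\frac{\chi U^4}{g^3\rho}+\frac{H^{1/2}U}{\rho^{3/2}\alpha_K\sqrt K}.
\]
If $\E_k\vartheta_k=0$ for all $k$, the term $H\Omega_K$ can be omitted.
\end{lemma}

\begin{proof}
Sum \eqref{decomp} over $k<n$, insert \eqref{nonlin}, and sum by parts on the left. This gives
\begin{equation}\label{sbp}
B\Xi_n=\sum_{k<n}m_k-\frac{D^{-1}\Delta_n}{\alpha_n}+D^{-1}\sum_{k=1}^n\delta_k\Delta_k+R_n,
\end{equation}
where
\[
R_n=\underbrace{\frac{D^{-1}\Delta_0}{\alpha_0}+c_0-c_n+B\Big(\Xi_n-\sum_{k<n}\Delta_{k'}\Big)}_{\text{Term (1)}}
+\underbrace{\sum_{k<n}Z_k}_{\text{Term (2)}}
+\underbrace{\sum_{k<n}\vartheta_k}_{\text{Term (3)}}.
\]

\noindent\textbf{Bounding Term (1).}
The index $k'$ increases by $0$ or $1$ at each step, so $\Xi_n$ and $\sum_{k<n}\Delta_{k'}$ differ in at most $2T+2$ summands. Each has norm at most $3H$. Also $\|c_k\|\lesssim H/\rho$ and $H/\alpha_0\le U^2$. Hence Term (1) has norm $\lesssim U^2/\rho$.

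\smallskip\noindent\textbf{Bounding Term (2).}
By \eqref{nonlin}, Lemma \ref{lem:last} and \eqref{sums}, we have $\sum_{k<K}\|Z_k\|\prec U^4g^{-3}\sum_{k<K}\alpha_k^2\lesssim\chi U^4/(g^3\rho)$.

\smallskip\noindent\textbf{Bounding Term (3).}
Let $\omega_k=\min\{1,\rho^{-1}2^{-\tau_k/\tm}\}$. By \eqref{sizes} and Lemma \ref{lem:conc}(b), the indices with $\omega_k=1$ contribute $\prec H(\Omega_K+1/\rho)$.

For the other indices put $j=(k+1)'$. Both $G_k$ and $G_{k+1}$ are $\cF_j$-measurable, and \eqref{mix} gives
\[
|\E_jh_{k+1}(z)|=\bigg|\sum_{t\ge\tau_{k+1}}\Big(\frac{P_b^t(x_j,z)}{p(z)}-1\Big)\bigg|\lesssim\omega_k .
\]
So $\bar\vartheta_k=\E_j\vartheta_k$ satisfies $\|\bar\vartheta_k\|\lesssim H\alpha_k\omega_k$, and these vectors contribute $\lesssim H\Omega_K$. The difference $\vartheta_k-\bar\vartheta_k$ is $\cF_{k+1}$-measurable and centered given $\cF_j$, where $j\ge k+1-T$. Along each residue class modulo $T$, these differences therefore form a martingale difference sequence. Their absolute values are $\lesssim H\alpha_k\psi_k$. By Lemma \ref{lem:conc}(b) and \eqref{sums}, their sum is $\prec H\sqrt\chi/\rho$. If $\E_k\vartheta_k=0$ for all $k$, this last estimate applies directly to the whole of Term (3).

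Together, $R_*=\max_{n\le K}\|R_n\|\prec H\Omega_K+\chi U^4/(g^3\rho)$.

\smallskip\noindent\textbf{Bounding the Stepsize Drift.}
It remains to treat the third term in \eqref{sbp}. Let
\[
Y=\max_{n\le K}\ (n+b)^{-1/2}\Big\|\sum_{k<n}m_k-\alpha_n^{-1}D^{-1}\Delta_n\Big\|.
\]
Lemma \ref{lem:conc}(b) gives $\|\sum_{k<n}m_k\|\prec H\sqrt{(n+b)/\rho}$. Lemma \ref{lem:last} gives $\|\alpha_n^{-1}D^{-1}\Delta_n\|\prec U/(\rho\sqrt{\alpha_n})$. Since $(n+b)\alpha_n\ge b\alpha_0\ge4H/\rho$ and $U\ge H^2$, we get $Y\prec U/\sqrt{H\rho}$. Next,
\begin{equation}\label{abel}
\sum_{k=1}^n\delta_k\Delta_k=\delta_n\Xi_n+\sum_{k=1}^{n-1}(\delta_k-\delta_{k+1})\Xi_k .
\end{equation}
The coefficients on the right are nonnegative and sum to $\delta_1\le\rho/(4H)$. Thus \eqref{sbp} implies
\[
\max_{k\le n}\|\Xi_k\|\le H\big(Y\sqrt{n+b}+R_*\big)+\tfrac14\max_{k\le n}\|\Xi_k\|,
\]
and so $\|\Xi_n\|\le2H(Y\sqrt{n+b}+R_*)$. Insert this bound into \eqref{abel} and reverse the summation by parts:
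\[
\Big\|D^{-1}\sum_{k=1}^K\delta_k\Delta_k\Big\|\le R_*+\frac{2HY}\rho\Big(\delta_1\sqrt{1+b}+\sum_{k=2}^K\frac{\delta_k}{\sqrt{k+b}}\Big).
\]
Because $\beta\ge1/2$, we have $\delta_k\sqrt{k+b}\lesssim(k+b)^{\beta-1/2}/\alpha\le1/(\alpha_K\sqrt K)$. The bracket is therefore $\lesssim1/(\alpha_K\sqrt K)$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt} and Its Corollaries}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Since $\|B^{-1}\|\le H$,
\begin{equation}\label{reduce}
\Wi(\bar\Delta_K,\tilde\cN)\le HK^{-1/2}\,\Wi(B\Xi_K,\sqrt K\zeta).
\end{equation}

\noindent\textbf{Part (i).}
Lemma \ref{lem:last}, \eqref{sizes} and Lemma \ref{lem:conc}(b) with $\lambda_k=\sqrt{\alpha_k}$ give, for any interval $\mathcal I$ of indices,
\begin{equation}\label{etasum}
\Big\|\sum_{k\in\mathcal I}\eta_k\Big\|\prec U\Big(\rho^{-1}\sum_{k\in\mathcal I}\alpha_k\Big)^{1/2}+\frac U\rho .
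\end{equation}
Also $\|\alpha_K^{-1}D^{-1}\Delta_K\|\prec U/(\rho\sqrt{\alpha_K})$. This last bound dominates the last term in Lemma \ref{lem:expand}, because $\rho K\alpha_K\ge H$. Hence
\[
\E\Big\|B\Xi_K-\sum_{k<K}\xi_k\Big\|\lesssim H\Omega_K+\frac U{\rho\sqrt{\alpha_K}}+U\sqrt{\frac{K\alpha_K}\rho}+\frac{\chi U^4}{g^3\rho}.
\]
Proposition \ref{prop:mclt}(a) and \eqref{reduce} now give (i).

\smallskip\noindent\textbf{Part (ii): Separating the Last Samples.}
With $\hat\Delta_K$ from Lemma \ref{lem:local}, put
\[
n=K-L-T,\qquad S=\sum_{k<n}m_k,\qquad
\Theta=\sum_{k=K-L}^{K-1}\xi_k-\frac{D^{-1}\hat\Delta_K}{\alpha_K}.
\]
Then $n\ge3K/4$, and
\[
B\Xi_K-S-\Theta-R=\sum_{k=n}^{K-L-1}m_k+\sum_{k=K-L}^{K-1}\eta_k-\frac{D^{-1}(\Delta_K-\hat\Delta_K)}{\alpha_K}.
\]
By \eqref{sizes}, \eqref{etasum} and Lemma \ref{lem:local}, the three terms on the right are $\prec H/\rho$, $\prec U\sqrt H/\rho$ and $\prec HU^2/(g\rho)$ in norm.

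The vector $\Theta$ is a function of the trajectory from time $K-L$ on, and it has mean zero for every value of $x_{K-L}$. Let $\Theta'$ be the same function of an independent stationary trajectory. By Lemmas \ref{lem:conc}(b) and \ref{lem:local}, and since $L\ge H/(\rho\alpha_K)$,
\begin{equation}\label{theta}
\Theta'(x)\prec H\sqrt{\frac L{p(x)}}+\frac{H^{3/2}}{p(x)\sqrt{\alpha_K}}\le2H\sqrt{\frac L{p(x)}} .
\end{equation}
Let $f$ be $1$-Lipschitz for the maximum norm. By \eqref{mix}, the law of $x_{K-L}$ given $\cF_n$ has a density with respect to $p$ that is within $K^{-3}$ of $1$. Applying this to $f(S+\Theta)-f(S)$ gives
\[
|\E f(S+\Theta)-\E f(S+\Theta')|\le K^{-3}\E\|\Theta'\|\lesssim H .
\]

\noindent\textbf{Part (ii): Absorbing the Boundary Term.}
Take $\zeta$ independent of $\Theta'$. By independence,
\[
|\E f(S+\Theta')-\E f(\sqrt n\zeta+\Theta')|\le\Wi(S,\sqrt n\zeta),
\]
which is bounded in Proposition \ref{prop:mclt}(b). Expand $F(s)=\E f(s+\sqrt n\zeta)$ to second order at $0$. The linear term disappears because $\E\Theta'=0$. Lemma \ref{lem:smooth} with $\cC=n\Lambda$ and \eqref{theta} then give
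\[
|\E F(\Theta')-F(0)|\lesssim\E\big[\|\Theta'\|\,|\Theta'|_{n\Lambda}\big]
\lesssim H\sqrt{\frac L\rho}\cdot\frac H\sigma\sqrt{\frac{dL}n}
\lesssim\frac{H^3\sqrt d}{\sigma\rho^{3/2}\alpha_K\sqrt K}.
\]
Replacing $\sqrt n\zeta$ by $\sqrt K\zeta$ costs $(\sqrt K-\sqrt n)\E\|\zeta\|\lesssim HL/\sqrt{\rho K}$, which is covered by the same bound.

\smallskip\noindent\textbf{Combining the Bounds.}
Adding these estimates and the bound on $R$, we find
\[
\Wi(B\Xi_K,\sqrt K\zeta)\lesssim H\Omega_K+\frac{H^3\sqrt d/\sigma+H^{1/2}U}{\rho^{3/2}\alpha_K\sqrt K}
+\frac1\rho\Big(\frac{H^4\sqrt d}{\sigma^2}+\frac{\sqrt\chi H^2U^2}{\sigma g}+\frac{\chi U^4}{g^3}\Big).
\]
Part (ii) follows from \eqref{reduce}, since $H\le U$ and $\sigma,g\le1\le\chi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:delay}]
The function $(\log_2y)/\sqrt y$ decreases for $y\ge8$. Hence
\[
\lceil\bar t\log_2(k+b)\rceil\le2\bar t\log_2(k+b)\le\frac{\sqrt{\rho(k+b)}}{10H}\le\frac{k+b}2 .
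\]
It follows that $\alpha_{k'}\le\sqrt2\,\alpha_k$ and $\tau_k\alpha_{k'}\le1/(5H)$. Also $\rho b\alpha_0=\sqrt{\rho b}\ge4H$, and $\tau_{k+1}-\tau_k\in\{0,1\}$ because $b\ge2\bar t$. For $K\ge b$ we have $\rho K\alpha_K\ge\sqrt{\rho K/2}\ge16HT$. So Theorem \ref{thm:clt} applies, with $\chi=2$.

Minimality of $b$ and $T\ge\bar t\log_2b$ give $\rho b\lesssim H^2$, hence $U\lesssim H^2$. At most $T+1$ indices $k\le K$ have $\tau_k=k$, and all others have $2^{-\tau_k/\tm}\le1/(k+b)$. Thus $\Omega_K\lesssim1/\rho$. Substitute these values and multiply by $\sqrt d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:plain}]
Here \eqref{steps} holds with $\alpha_0=1$. Moreover $U\le2H^2$, $\chi=1+\rho b$, $\Omega_K\lesssim K\alpha_K$, and $\alpha_K$ is within a factor $2$ of $(b/K)^\beta$. With the stated values of $b$, the first two terms of Theorem \ref{thm:clt}(i), respectively (ii), have the claimed order after multiplication by $\sqrt d$. The ratio of each remaining term to that order is at most a polynomial in the listed parameters times a negative power of $\rho K$.
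\end{proof}

\subsection{Martingale CLT}

For a positive definite matrix $\cC$, write $|v|_\cC^2=v^\top\cC^{-1}v$.

\begin{lemma}\label{lem:smooth}
Let $f$ be $1$-Lipschitz for the maximum norm, let $N\sim\cN(0,\cC)$, and put $F(s)=\E f(s+N)$ and $q_s(x)=1/d+\E|\partial_xf(s+N)|$. Then $\|q_s\|_1\le2$. For $j\in\{1,2,3\}$ and $|v|_\cC^2\le1/T$,
\[
\big|\nabla^{j+1}F(s+v)[u,v_1,\dots,v_j]\big|\lesssim\langle q_s,|u|\rangle\prod_{i=1}^j|v_i|_\cC .
\]
\end{lemma}

\begin{proof}
We have $\|\nabla f\|_1\le1$ almost everywhere, which gives the first claim. With $\mathcal E(v)=\exp(v^\top\cC^{-1}N-|v|_\cC^2/2)$, a change of measure gives
\[
\nabla F(s+v)[u]=\sum_xu(x)\,\E[\partial_xf(s+N)\,\mathcal E(v)].
\]
The derivative $\nabla^j\mathcal E(v)[v_1,\dots,v_j]$ equals $\mathcal E(v)$ times a polynomial in the quantities $v_i^\top\cC^{-1}(N-v)$ and $v_i^\top\cC^{-1}v_l$, linear in each $v_i$. Since $\|\mathcal E(v)\|_{L^{2T}}\le e$, the Cauchy--Schwarz inequality shows that its $L^T$ norm is $\lesssim\prod_i|v_i|_\cC$. On the other hand, $|\partial_xf|\le1$ and $q_s(x)\ge1/d$ give
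\[
\|\partial_xf(s+N)\|_{L^{T/(T-1)}}\le q_s(x)^{1-1/T}\le d^{1/T}q_s(x)\le2q_s(x).
\]
H\"older's inequality completes the proof.
\end{proof}

The next proof uses Lindeberg's method with an added Gaussian and lagged evaluation points, in the tradition of \cite{bolthausen,dedecker}.

\begin{proposition}\label{prop:mclt}
Let $3K/4\le n\le K$.

\noindent(a) For every $\Sigma$, we have $\Wi\big(\sum_{k<n}\xi_k,\sqrt n\zeta\big)\lesssim H/\rho$.

\noindent(b) If $\sigma>0$, then
\[
\Wi\Big(\sum_{k<n}m_k,\sqrt n\zeta\Big)\lesssim\frac{H^4\sqrt d}{\sigma^2\rho}+\frac{\sqrt\chi H^2U^2}{\sigma g\rho}.
\]
\end{proposition}

\begin{proof}
We prove both parts together. In case (a), read $m_k=\xi_k$ and $\eta_k=0$. Fix a function $f$ that is $1$-Lipschitz for the maximum norm. Let $S_k=\sum_{2T\le j<k}m_j$, so that $S_k=0$ for $k\le2T$.

\smallskip\noindent\textbf{Smoothing.}
Every vector $v$ satisfies
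\begin{equation}\label{l2}
\sum_xp(x)v(x)^2\le\rho^{-1}\langle p,|v|\rangle^2 .
\end{equation}
Put $\cC_0=\theta H^2\rho^{-1}D^{-1}$. By \eqref{psi}, \eqref{sizes} and \eqref{l2}, we can choose $1\le\theta\lesssim1$ so that $|v|_{\cC_0}^2\le1/T$ whenever $|v|$ is bounded by a sum of at most $2T+1$ of the vectors $|m_j|$. For $t\ge0$, let $F^t(s)=\E f(s+N_t)$ with $N_t\sim\cN(0,\cC_0+t\Lambda)$. Adding $N_0$, and dropping $2T$ increments from either sum, costs $\lesssim H/\rho$. It therefore suffices to bound
\begin{equation}\label{tele}
\E F^0(S_n)-F^{n-2T}(0)=\sum_{k=2T}^{n-1}\E\big[F^{n-k-1}(S_k+m_k)-F^{n-k}(S_k)\big].
\end{equation}

Write $F_k=F^{n-k-1}$, let $|\cdot|_k$ be the norm associated with its covariance, and put $t_k=n-k-1+1/\rho$. Since $\sigma(x)\le H$, that covariance dominates $t_k\Lambda$. Together with \eqref{l2}, this gives
\begin{equation}\label{norms}
\Lambda_x|e_x|_k^2\le\frac1{t_k},\qquad\text{and, in case (b),}\qquad
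|v|_k\lesssim\frac1{\sigma\sqrt{\rho t_k}}\ \text{ if }|v|\le\psi_j\text{ for some }j .
\end{equation}
We will use the following sums over $k<n$. The last two follow by splitting at $n/2$ and applying \eqref{sums} and the Cauchy--Schwarz inequality:
\begin{equation}\label{tsums}
\sum\frac1{t_k}\lesssim1,\qquad
\sum\frac1{t_k^{3/2}}\lesssim\sqrt\rho,\qquad
\sum\frac{\alpha_k}{\sqrt{t_k}}\lesssim\alpha_K\sqrt K\lesssim\sqrt{\frac\chi\rho},\qquad
\sum\frac{\sqrt{\alpha_k}}{t_k}\lesssim\sqrt{\alpha_K}.
\end{equation}

Let $q_k$ be the vector of Lemma \ref{lem:smooth} for $F_k$ at the point $S_{k-2T}$. By the choice of $\theta$, the bound of that lemma holds with $q_k$ everywhere on the segments $[S_{k-T},S_k]$ and $[S_k,S_{k+1}]$. Put $\Psi_k=\sum_{j=k-T}^k\langle q_k,\psi_j\rangle$. Since $q_k$ is $\cF_{k-2T}$-measurable, \eqref{psi} gives $\E\Psi_k\lesssim1$ and $\Psi_k\lesssim K$. Hence $\|\Psi_k\|_{L^{T/(T-1)}}\lesssim K^{1/T}\le2$, and
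\begin{equation}\label{holder}
\E[\Psi_k|X|]\lesssim z\qquad\text{whenever }X\prec z .
\end{equation}

\noindent\textbf{Taylor Remainders.}
We have $\E_km_k=0$ and $\partial_tF^t=\frac12\langle\nabla^2F^t,\Lambda\rangle$. So the $k$th summand of \eqref{tele} equals
\begin{equation}\label{second}
\tfrac12\E\langle\nabla^2F_k(S_k),\xi_k\xi_k^\top-\Lambda\rangle
+\tfrac12\E\nabla^2F_k(S_k)[\eta_k,\eta_k]
+\E\nabla^2F_k(S_k)[\eta_k,\xi_k]
\end{equation}
plus a second-order remainder in $t$ and a third-order remainder in $m_k$.

For the first remainder, note that $\partial_t^2F^t=\frac14\sum_{x,z}\Lambda_x\Lambda_z\partial_x^2\partial_z^2F^t$. Apply Lemma \ref{lem:smooth} with $u=e_x$ and $(v_1,v_2,v_3)=(e_x,e_z,e_z)$. For $t\ge n-k-1$ this gives
\[
|\partial_t^2F^t|\lesssim\max_x\sqrt{\Lambda_x/t_k}\cdot d/t_k\le Hd\rho^{-1/2}t_k^{-3/2}.
\]
The sum over $k$ is $\lesssim Hd\le H/\rho$.

The second remainder is $\lesssim\E[\langle q_k,|m_k|\rangle|m_k|_k^2]$. In case (a), the first factor is at most the $\cF_k$-measurable variable $H\langle q_k,\iota_k\rangle$, whose mean is $\lesssim H$. Also $\E_k|\xi_k|_k^2\le1/(\rho t_k)$. So the remainder is $\lesssim H/(\rho t_k)$. In case (b) it is $\lesssim H^3/(\sigma^2\rho t_k)$ by \eqref{norms}. In both cases the sum over $k$ is within the claimed bound.

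\smallskip\noindent\textbf{The First Term of \eqref{second}.}
After conditioning on $\cF_k$, this term is
\[
\tfrac12\E\sum_x(\iota_k(x)-1)\,\Lambda_x\,\partial_x^2F_k(S_k).
\]
Replace $S_k$ by $S_{k-T}$. By Lemma \ref{lem:smooth} with $u=S_k-S_{k-T}$ and $v_1=v_2=e_x$, the error is $\lesssim H\,\E\Psi_k\,(1/\rho+d)/t_k\lesssim H/(\rho t_k)$. After the replacement, we use $|\E_{k-T}\iota_k(x)-1|\le K^{-3}$ and $\sum_x\Lambda_x|\partial_x^2F_k|\lesssim H/\sqrt{\rho t_k}\le H$. The sum over $k$ is $\lesssim H/\rho$. This proves (a).

\smallskip\noindent\textbf{The Second Term of \eqref{second}.}
By \eqref{sizes}, \eqref{norms}, \eqref{holder} and Lemma \ref{lem:last}, this term is $\lesssim U^2\alpha_k/(\sigma\sqrt{\rho t_k})$ in absolute value. The sum over $k$ is $\lesssim\sqrt\chi U^2/(\sigma\rho)$.

\smallskip\noindent\textbf{The Third Term of \eqref{second}.}
The same reasoning bounds this term by $HU\sqrt{\alpha_k}/(\sigma\sqrt{\rho t_k})$. We use that bound only for $k<2L$, where $t_k\ge K/2$. Since $\sum_{k<2L}\sqrt{\alpha_k}\lesssim\sqrt{LK\alpha_K}\lesssim\sqrt{KH/\rho}$, these indices contribute $\lesssim H^{3/2}U/(\sigma\rho)$.

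For $k\ge2L$, put $v=\hat\Delta_{k-T}$. By Lemma \ref{lem:local}, this vector is $\cF_{k-T}$-measurable, $\E_{k-T-L}v=0$, and $\|v\|\prec H^{3/2}\sqrt{\alpha_k}$. We make four replacements.

First, replace $\eta_k$ by $M_kv$. By \eqref{Mk},
\[
|\eta_k-M_kv|\lesssim\big(g^{-1}\|\Delta_{k'}\|^2+\|\Delta_{k'}-\Delta_{k-T}\|+\|\Delta_{k-T}-v\|\big)\psi_k .
\]
The bracket is $\prec HU^2\alpha_k/g$ by Lemmas \ref{lem:bounded}, \ref{lem:last} and \ref{lem:local}. The error is thus $\lesssim H^2U^2\alpha_k/(g\sigma\sqrt{\rho t_k})$, and its sum over $k$ is $\lesssim\sqrt\chi H^2U^2/(\sigma g\rho)$.

Second, replace $S_k$ by $S_{k-T}$. By Lemma \ref{lem:smooth} with $u=S_k-S_{k-T}$, and by \eqref{norms}, the error is $\lesssim H^2\,\E[\Psi_k\|v\|]/(\sigma^2\rho t_k)$. Its sum over $k$ is $\lesssim H^{7/2}/(\sigma^2\rho)$.

Third, condition on $\cF_{k-T}$. For a deterministic vector $w$, let $J(w)$ be the expectation of $(M_0w)\xi_0^\top$ when $x_0\sim p$. The map $J$ is linear. Under this law $\E\psi_0=(2T+4)\one$, so \eqref{Mk} and \eqref{norms} show that the rows of $J(w)$ satisfy
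\[
|J_z(w)|_k\le\E_{x_0\sim p}\big[|(M_0w)(z)|\,|\xi_0|_k\big]\lesssim\frac{H\|w\|}{\sigma\sqrt{\rho t_k}} .
\]
By \eqref{mix}, the conditional expectation of $\nabla^2F_k(S_{k-T})[M_kv,\xi_k]$ differs from $\langle\nabla^2F_k(S_{k-T}),J(v)\rangle$ by $\lesssim K^{-3}H\|v\|/\sigma$. This is negligible.

Fourth, replace $S_{k-T}$ by $S_{k-T-L}$, and let $w$ now denote their difference. Lemma \ref{lem:conc}(b) gives $w(x)\prec H\sqrt{L/p(x)}$, and so $|w|_k\prec H\sigma^{-1}\sqrt{dL/t_k}$. At each point $s$ of the segment, Lemma \ref{lem:smooth} applied at $s$ gives
\[
\Big|\sum_z\nabla^3F_k(s)[e_z,J_z(v),w]\Big|\lesssim\max_z|J_z(v)|_k\,|w|_k
\prec\frac{H^{7/2}\sqrt{dL\alpha_k}}{\sigma^2\sqrt\rho\;t_k}.
\]
By \eqref{tsums} and $L\alpha_K\lesssim H/\rho$, the sum over $k$ is $\lesssim H^4\sqrt d/(\sigma^2\rho)$.

What remains is $\E\langle\nabla^2F_k(S_{k-T-L}),J(v)\rangle$. It vanishes, because $J$ is linear and $\E_{k-T-L}v=0$. This proves (b).
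\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

As in \cite{sheshukova,liu26}, we compare a finite-sample variance with its limit. The dependence on $d$ arises because the error at action $0$ passes to all other actions at once, but reaches the two groups at different speeds.

\begin{proof}
In this proof, $\lesssim$ and $\prec$ also hide powers of $\chi U$, and $c_1,c_2,c_3$ are positive absolute constants. For $c$ large, the hypotheses of Theorem \ref{thm:clt} hold. Put $\ell=1/(\rho\alpha_K)$. Then $\ell\ge1/\rho\ge8$, $L\lesssim\ell$, and $K\alpha_K\lesssim\ell$ by \eqref{sums}.

\smallskip\noindent\textbf{Reduction to a Martingale.}
Let $u=(\one_{I_1}-\one_{I_2})/\sqrt{2m}$, so that $\|u\|_2=1$ and $\|u\|_1\le\sqrt d$. Here $B=I-\frac12\one e_0^\top$, and hence $u^\top B=u^\top$. The projection of $\tilde\cN$ on $u$ thus has variance $u^\top\Lambda u\le\sigma^2/\rho$.

Since the actions are independent and there is one state, $\nu_k=h_{k+1}=\iota_{k+1}-\one$ and $\eta_k=\nu_k\odot G_k$. The vector $h_{k+1}$ is centered and independent of $(\cF_k,r_k)$, which determine $G_k$, $G_{k+1}$ and $\xi_k$. Therefore $\E_k\vartheta_k=0$ and $\E_k[\eta_k\xi_k^\top]=0$. Define
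\[
X=\sum_{k<K}u^\top m_k-\alpha_K^{-1}u^\top D^{-1}\hat\Delta_K=\sum_{k<K}\big(u_k^\top\xi_k+u^\top\eta_k\big).
\]
Here $u_k=u$ for $k<K-L$, and $u_k=u-\alpha_K^{-1}(W_k^K)^\top D^{-1}u$ otherwise, with the weights of Lemma \ref{lem:local}. Lemmas \ref{lem:expand} and \ref{lem:local}, together with \eqref{sums}, give
\begin{equation}\label{err}
\E|u^\top\Xi_K-X|\lesssim\sqrt d\Big(\frac1\rho+\frac\ell{\sqrt{\rho K}}\Big)\lesssim\ell\sqrt{\frac d{\rho K}} .
\end{equation}

\noindent\textbf{Excess Variance.}
By orthogonality, and since $\Lambda_0=1/(16\rho)$,
\[
\E X^2\ge\sum_{k<K}u_k^\top\Lambda u_k\ge(K-L)\,u^\top\Lambda u+\frac1{16\rho}\sum_{k=K-L}^{K-1}u_k(0)^2 .
\]
Fix $k\ge K-L$. Let $\phi(\lambda)=\prod_{i=k+1}^{K-1}(1-\alpha_i\lambda)$ and $y=\prod_{i=k+1}^{K-1}(I-\alpha_iA)e_0$. Induction on the number of factors gives $y(0)=\phi(\rho/2)$ and
\[
y(x)=\frac{p(x)}{2p(x)-\rho}\big(\phi(\rho/2)-\phi(p(x))\big)\qquad(x\ne0).
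\]
Since $u_k(0)=-(\alpha_k/\alpha_K)\rho\,u^\top D^{-1}y$, we obtain
\[
|u_k(0)|\ge\sqrt{\frac m2}\,\Big|\frac23\phi(\rho/2)+\frac13\phi(2\rho)-\phi(\rho)\Big|
\ge\sqrt{\frac m2}\cdot\frac{\rho^2}4\min_{[0,2\rho]}\phi'' .
\]
The last step is Taylor's formula at $\rho$. Let $j=K-1-k$ be the number of factors, and suppose $\ell\le j\le2\ell$. There are at least $\ell/2$ such indices $k$, all in the range $k\ge K-L$. For them $\alpha_K\le\alpha_i\le2\alpha_K$ and $2\rho\alpha_i\le1/4$, so $\phi(2\rho)\ge e^{-16}$. On $[0,2\rho]$ we then have $\phi''\ge j(j-1)\alpha_K^2\phi(2\rho)\ge e^{-16}/(2\rho^2)$. Thus $u_k(0)^2\ge c_1d$.

Let $N\sim\cN(0,Ku^\top\Lambda u)$. Since $Lu^\top\Lambda u\lesssim\ell\sigma^2/\rho$ and $\sigma\le\sqrt d/\Upsilon$, for $c$ large we get
\begin{equation}\label{excess}
\E X^2-\E N^2\ge c_2\,d\ell/\rho .
\end{equation}

\noindent\textbf{From Variance to Wasserstein Distance.}
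Put $s=\sigma\sqrt{K/\rho}+\sqrt{d\ell/\rho}$. On $I_1\cup I_2$ we have $|\xi_k|\le\sigma\iota_k$. Lemma \ref{lem:conc}(a), with $w_k=|u|$ and $\kappa=1/(\rho\sqrt{2m})$, gives $\sum_ku^\top\xi_k\prec\sigma\sqrt{K/\rho}$. The other two parts of $X$ are $\prec\sqrt{d\ell/\rho}$, by \eqref{etasum} and Lemma \ref{lem:local}. Hence $X\prec s$, and also $N\prec s$. For any coupling of $X$ and $N$, H\"older's inequality gives
\[
\E X^2-\E N^2\le\|X-N\|_{L^1}^{1-2/T}\|X-N\|_{L^2}^{2/T}\|X+N\|_{L^T}
\lesssim s^2\big(\E|X-N|/s\big)^{1-2/T}.
\]
The ratio $d\ell/(\rho s^2)$ lies in $[1/(4K),1]$, so its power $2/(T-2)$ is at least $c_3$. With \eqref{excess}, we conclude that
\[
\cW_1(X,N)\gtrsim\frac{d\ell}{\rho s}\ge\frac12\min\left\{\frac{d\ell}{\sigma\sqrt{\rho K}},\sqrt{\frac{d\ell}\rho}\right\}.
\]
The two entries exceed the right side of \eqref{err} by the factors $\sqrt d/\sigma\ge\Upsilon$ and $\sqrt{K/\ell}\ge\sqrt\Upsilon$. For $c$ large, the same lower bound therefore holds for $\cW_1(u^\top\Xi_K,N)$. Divide by $\sqrt K$ and note that projection on $u$ is $1$-Lipschitz.
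\end{proof}

\section{Supporting Lemmas}\label{app:support}

Lemma \ref{lem:bounded} shows that the delayed iterates stay bounded. Lemmas \ref{lem:conc} and \ref{lem:weights} control weighted sums of the noise. Lemmas \ref{lem:last} and \ref{lem:local} describe a single iterate.

\begin{lemma}\label{lem:bounded}
For all $k$, we have $\|Q_k\|\le2H$ and $\|Q_{k+1}-Q_k\|\le5H\alpha_k$. In particular $\|\Delta_k\|\le3H$, and $\|\Delta_k-\Delta_j\|\lesssim H\alpha_k$ for $k-T\le j\le k$.
\end{lemma}

\begin{proof}
Suppose $\|Q_j\|\le2H$ for all $j\le k$. Then $|\Gamma_j|\le5H$ for $j\le k$, and \eqref{steps} gives $\|Q_k-Q_{k'}\|\le5H\tau_k\alpha_{k'}\le1$. The updated entry is
\[
Q_{k+1}(x_k)=(1-\alpha_k)Q_k(x_k)+\alpha_k\Big[r_k+\gamma\max_aQ_{k'}(s_{k+1},a)+Q_k(x_k)-Q_{k'}(x_k)\Big].
\]
The bracket is at most $2+2\gamma H=2H$ in absolute value, which closes the induction.
\end{proof}

\begin{lemma}\label{lem:conc}
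Let $j$ range over a fixed set of time indices. Let the vectors $v_j$ be martingale differences for some filtration, with $|v_j|\le Y\psi_j$ for a random variable $Y\prec1$.

\noindent(a) If deterministic vectors satisfy $0\le w_j\le\kappa p$ and $\sum_j\|w_j\|_1\le\bar w$, then
\[
\sum_j\langle w_j,\psi_j\rangle\prec\bar w+\kappa,\qquad
\sum_j\langle w_j,v_j\rangle\prec\sqrt{\kappa\bar w}+\kappa .
\]
(b) For deterministic $\lambda_j\in[0,1]$ and each $x$,
\[
\sum_j\lambda_j\psi_j(x)\prec\sum_j\lambda_j+\frac1{p(x)},\qquad
\sum_j\lambda_jv_j(x)\prec\Big(\frac{\sum_j\lambda_j^2}{p(x)}\Big)^{1/2}+\frac1{p(x)} .
\]
\end{lemma}

\begin{proof}
By \eqref{psi}, the variables $X_j=\langle w_j,\psi_j\rangle/((2T+4)\kappa)$ lie in $[0,1]$, and $\E_{j-T}X_j\le2\|w_j\|_1/\kappa$ for $j\ge T$. The indices $j<T$ contribute at most $T$ to $\sum_jX_j$. Split the others into residue classes modulo $T+1$. Within a class, the terms preceding $X_j$ are $\cF_{j-T}$-measurable. Since $e^y\le1+2y$ on $[0,1]$, the sum over a class satisfies $\E\exp(\sum X_j-4\bar w/\kappa)\le1$. Its $L^q$ norm is therefore at most $4\bar w/\kappa+q$. This proves the first claim of (a). The first claim of (b) is the case $w_j=\lambda_je_x$, $\kappa=1/p(x)$.

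Burkholder's inequality \cite{burkholder} states that $\|\sum y_j\|_{L^q}\le(q-1)\|(\sum y_j^2)^{1/2}\|_{L^q}$ for real martingale differences $y_j$ and $q\ge2$. The second claims follow from it and from the first ones, because $\langle w_j,v_j\rangle^2\lesssim Y^2\kappa\langle w_j,\psi_j\rangle$ and $v_j(x)^2\lesssim Y^2\psi_j(x)/p(x)$.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $(\tilde B,\tilde H)$ be $(I,1)$ or $(B,H)$, and put $W_j^k=\alpha_j\prod_{i=j+1}^{k-1}(I-\alpha_iD\tilde B)\,D$. Fix $0\le l<k\le K$, let all sums run over $l\le j<k$, and let $Y\prec1$.

\noindent(a) If the $v_j$ are martingale differences with $|v_j|\le Y(\alpha_j/\alpha_k)\psi_j$, then $\|\sum W_j^kv_j\|\prec(\tilde H\alpha_k)^{1/2}$.

\noindent(b) If the $v_j$ are any random vectors with $|v_j|\le Y\alpha_j\psi_j$, then $\|\sum W_j^kv_j\|\prec\tilde H\alpha_k$.

\noindent(c) $\|\sum W_j^k(c_j-c_{j+1})\|\lesssim H\tilde H\alpha_k$.
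\end{lemma}

\begin{proof}
The matrix $I-\alpha_iD\tilde B$ is nonnegative, with row sums $1-\alpha_ip(x)/\tilde H$. By \eqref{slow}, its norm is at most $(\alpha_{i+1}/\alpha_i)^2$. Hence $W_j^k\ge0$ and
\begin{equation}\label{wnorm}
(\alpha_j/\alpha_k)\,\|W_j^kD^{-1}\|\le\alpha_k(\alpha_j/\alpha_{j+1})^2\le2\alpha_k .
\end{equation}
The vectors $y_k=\sum_{j<k}\alpha_jW_j^k\one$ satisfy $y_0=0$ and $y_{k+1}=(I-\alpha_kD\tilde B)y_k+\alpha_k^2p$. If $y_k\le2\tilde H\alpha_k\one$, then
\[
y_{k+1}(x)\le2\tilde H\alpha_k\Big(1-\frac{\alpha_kp(x)}{2\tilde H}\Big)\le2\tilde H\alpha_{k+1}
\]
by \eqref{slow}. So $y_k\le2\tilde H\alpha_k\one$ for all $k$. Consequently each row of $(\alpha_j/\alpha_k)W_j^k$ satisfies the conditions of Lemma \ref{lem:conc}(a), with $\kappa=2\alpha_k$ and $\bar w=2\tilde H$. This gives (a) and (b).

For (c), summation by parts and the identity $W_j^k-W_{j-1}^k=\alpha_{j-1}W_j^k(\tilde BD-\delta_jI)$ turn the sum into
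\[
W_l^kc_l-W_{k-1}^kc_k+\sum_{j=l+1}^{k-1}\alpha_{j-1}W_j^k(\tilde BD-\delta_jI)c_j .
\]
We have $\|Dc_j\|\lesssim H$ and $\delta_j\|c_j\|\lesssim H$. The first two terms are $\lesssim H\alpha_k$ by \eqref{wnorm}. The last sum is $\lesssim H\|y_k\|\lesssim H\tilde H\alpha_k$.
\end{proof}

The next proof separates the accumulated noise from the contraction, as in \cite{tsitsiklis,wainwright}.

\begin{lemma}\label{lem:last}
We have $\max_{k\le K}\|\Delta_k\|/\sqrt{\alpha_k}\prec U$.
\end{lemma}

\begin{proof}
With the weights for $\tilde B=I$, put
\[
E_k=\sum_{j<k}W_j^k\big[m_j+c_j-c_{j+1}+\vartheta_j+(G_j-\cT Q_j+Q_j)\big].
\]
The last bracketed difference has norm $\lesssim H\alpha_j$ by Lemma \ref{lem:bounded}. So \eqref{sizes} and Lemma \ref{lem:weights} give $Y=\max_{k\le K}\|E_k\|/\sqrt{\alpha_k}\prec H$. By \eqref{decomp},
\[
\Delta_{k+1}-E_{k+1}=(I-\alpha_kD)(\Delta_k-E_k)+\alpha_kD(\cT Q_k-Q^*).
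\]
Let $Y'=2HY+H/\sqrt{\alpha_0}$, so that $Y'\prec U$. We claim that $\|\Delta_k-E_k\|\le Y'\sqrt{\alpha_k}$. This holds at $k=0$. If it holds at $k$, then
\[
\|\cT Q_k-Q^*\|\le\gamma(Y'+Y)\sqrt{\alpha_k}\le\Big(1-\frac1{2H}\Big)Y'\sqrt{\alpha_k}.
\]
Coordinate $x$ of $\Delta_{k+1}-E_{k+1}$ is then at most $(1-\alpha_kp(x)/(2H))Y'\sqrt{\alpha_k}$ in absolute value. By \eqref{slow}, this is at most $Y'\sqrt{\alpha_{k+1}}$. The claim follows, and $\|\Delta_k\|\le(Y+Y')\sqrt{\alpha_k}$.
\end{proof}

\begin{lemma}\label{lem:local}
For $L\le k\le K$, let $\hat\Delta_k=\sum_{j=k-L}^{k-1}W_j^k\xi_j$, with the weights for $\tilde B=B$. Then
\[
\E_{k-L}\hat\Delta_k=0,\qquad
\|\hat\Delta_k\|\prec H^{3/2}\sqrt{\alpha_k},\qquad
\|\Delta_k-\hat\Delta_k\|\prec HU^2\alpha_k/g .
\]
\end{lemma}

\begin{proof}
The first claim holds because the weights are deterministic. The second is Lemma \ref{lem:weights}(a). By \eqref{decomp} and \eqref{nonlin},
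\[
\Delta_k-\hat\Delta_k=\prod_{i=k-L}^{k-1}(I-\alpha_iA)\Delta_{k-L}
+\sum_{j=k-L}^{k-1}W_j^k\big[\eta_j+Z_j+\vartheta_j+B(\Delta_j-\Delta_{j'})+c_j-c_{j+1}\big].
\]
The product has norm at most $e^{-L\alpha_K\rho/H}\le e^{-T}\le1/K\le\alpha_k$. By Lemmas \ref{lem:last} and \ref{lem:weights}(a), the terms $\eta_j$ contribute $\prec U\sqrt H\alpha_k$. By \eqref{nonlin} and Lemma \ref{lem:weights}(b), the terms $Z_j$ contribute $\prec HU^2\alpha_k/g$. The remaining terms contribute $\prec H^2\alpha_k$, by Lemma \ref{lem:weights}(b) and (c).
\end{proof}

\end{document}
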